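# Recommendation Aided Caching with Arbitrary Unobserved Lists: Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station learns which $C$ of $N$ contents to cache while each user is recommended $R$ of the cached contents. Pavamana and Singh stated a logarithmic regret bound, for any choice of recommendation lists, for a caching rule that never looks at the lists. We show that this rule can have linear regret, and we determine how good a guarantee of this kind can be. Suppose that on average $W$ users per slot follow their recommendations and $\lambda$ do not. For $N\ge 4C$, $R\le C/2$ and horizons $T$ beyond a polynomial threshold, the minimax regret is
$$\min\{\lambda T,\ \sqrt{C\lambda T}+WT,\ \sqrt{CN\lambda T}\}$$
up to logarithmic factors. Thus any positive acceptability eventually makes the per-content request counts no more useful than their sum. We then let the acceptabilities be unknown, with mean at most $1/2$. Over long horizons this costs a factor $\max\{1,(N/C^2)^{1/4}\}$, again up to logarithms. A UCB rule with random audits attains this factor.

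## I. Introduction

Recommending cached contents raises the hit rate of an edge cache. It also distorts the data from which the cache learns, since a content may be requested often only because it was recommended often.

Pavamana and Singh [1] model this problem as a combinatorial bandit. Their first algorithm ranks contents by observed request counts plus a confidence bonus, caches the top $C$, and lets *any* $R$ cached contents be recommended to each user. The ranking does not use the lists. We call such a caching policy *blind*. A guarantee for a blind policy under arbitrary lists is valuable, because it lets a network operator run the cache while a content provider runs the recommender in private.

We ask how strong such a guarantee can be. A recommender can move hits among the cached contents, and so can make a popular content look ordinary. It cannot change the total number of hits. A blind policy therefore has one signal that is precise but can be manipulated, and another that is noisy but reliable. We determine how much can be learned from the two together.

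### A. Related Works

Regret in caching has been studied with all requests observed [2], with only hits observed [3], and with recommendations used as predictions [4]. Small or sparse rewards are known to improve combinatorial bandit bounds [5], [6]. This effect underlies our term $\sqrt{C\lambda T}$.

Bounds for corrupted bandits [7], [8] grow with the total corruption. Here that total can be of order $WT$, so these bounds are linear in $T$.

Learning from the sum of the rewards alone is the full-bandit problem. Rejwan and Mansour [9] treat the stochastic case by successive accepts and rejects [10], and [11] treats the adversarial case. Our Algorithm 2 is a variant of the method of [9], and we claim no novelty for its rate. Lower bounds for that problem do not apply here, because our learner sees every per-content count.

Trade-offs between regret in favourable and in arbitrary environments appear in [12]–[14]. The closest work is on causal bandits. There, Bilodeau et al. [13] test an optimistic algorithm and switch to a safe one. Liu et al. [14] show that the optimal product of the two regrets is the square of the worst-case rate. With $U$ users, that square would be $CNUT$ in our problem. We show that the optimal product is $NUT$ instead.

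**Our Contributions.**

- We show that the first algorithm of [1] can have linear regret whenever $R<C$ (Proposition 1).
- We prove minimax and gap-dependent lower bounds for all blind policies (Theorems 1 and 2), with matching upper bounds (Theorem 3).
- For unknown acceptabilities, we determine the trade-off between regret without recommendations and worst-case regret (Theorems 4 and 5). Adaptation is free, up to logarithms, when $N\le C^2$. It has a polynomial price when $N$ is much larger.

*Organisation of the paper.* Section II gives the model and Section III the lower bounds. Section IV gives the algorithms. Section V treats unknown acceptabilities, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Caching Problem

There are $N$ contents and $U$ users. Throughout, $1\le R<C$ and $N\ge4C$. Each slot $t$ proceeds as follows.

1. The base station (BS) caches a set $y(t)$ of $C$ contents.
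2. A recommender gives each user a list of $R$ contents from $y(t)$. It may randomise, and it may use the preferences, the past and $y(t)$.
3. Each user $u$ independently makes one request. With probability $w_u$, the user's *acceptability*, the request is *induced* and is uniform on the list. Otherwise it is *organic* and follows an unknown distribution $p_u$.
4. The BS observes the number $Z_i(t)$ of requests for each $i\in y(t)$.

A *blind policy* knows $N,C,R,U$ and the horizon $T$. It chooses $y(t)$ from past caches, past counts and its own randomness. An *environment* consists of the acceptabilities, the preferences and the recommender.

### A. Content Caching Problem

Let $\bar w<1$ be the mean acceptability, and define
$$W=U\bar w,\qquad \lambda=U-W,\qquad \theta_i=\sum_u(1-w_u)p_u(i).$$
We call $\theta_i$ the *popularity* of content $i$ and write $\theta(y)=\sum_{i\in y}\theta_i$. The popularities sum to $\lambda$. The *gap* of an environment is the difference between its $C$th and $(C+1)$th largest popularities.

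Every induced request is a hit, so cache $y$ receives $W+\theta(y)$ hits in expectation. As in [1, Lemma 1], the regret is therefore
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\mathrm{loss}(y(t)),\qquad \mathrm{loss}(y)=\max_{|y'|=C}\theta(y')-\theta(y)\le\lambda .$$
We write $\mathrm{Reg}(\pi,\bar w)$ for the supremum of the regret of policy $\pi$ over environments with mean acceptability $\bar w$. The BS knows $\bar w$ in Sections III and IV, but not in Section V.

Let $L=5\log(2NUT)$. The notation $O$ hides absolute constants, and $\tilde O,\tilde\Theta$ also hide fixed powers of $L$.

## III. Regret Lower Bounds

**Proposition 1.** *Let $\bar w>0$ and $0<\Delta<\min\{W,\lambda\}/C$. There is an environment with gap $\Delta$ in which Algorithm 1 of [1] has $\liminf_{T\to\infty}\mathrm{Reg}/T\ge\Delta$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Hence [1, Theorem 1] does not hold for arbitrary lists. Its proof subtracts the expected induced requests from the counts, whereas the algorithm ranks the raw counts. The subtraction requires knowledge of the lists.

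The next theorem limits every blind replacement for that algorithm.

**Theorem 1.** *For every blind policy $\pi$ and all $\bar w$ and $T$,*
$$\mathrm{Reg}(\pi,\bar w)\ge2^{-11}\min\Big\{\lambda T,\ \sqrt{C\lambda T}+\Big(1-\frac RC\Big)WT,\ \sqrt{CN\lambda T}\Big\}.$$

*Proof.* See Appendix C. ∎

**Remark 2.** In the hard environments, some contents are slightly more popular than their rivals. The recommender lists them slightly less often, which cancels their advantage exactly. It passes the displaced requests to very popular contents, whose counts are noisy enough to conceal them. The users are identical, and the recommender is memoryless and does not know the policy.

The following lemma is used both here and in Section V.

**Lemma 1.** *Let $0\le\bar w_0\le\bar w_1<1$, $\lambda=U(1-\bar w_0)$ and $\beta_j=U\bar w_j/C$. Suppose that*
$$0<\Delta\le\frac{\lambda}{32CN^3},\qquad \beta_1-\beta_0\le2\Delta\le\beta_1 .$$
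*There are an environment $\nu_0$ with mean acceptability $\bar w_0$ and finitely many environments $\nu_k$ with mean acceptability $\bar w_1$, all with gap $\Delta$ and independent of $T$, in which the regrets of any blind policy satisfy*
$$\mathrm{Reg}_0+\max_k\mathrm{Reg}_k\ge\frac{T\Delta}4\exp\Big(-\frac{512\,\Delta\,\mathrm{Reg}_0}{N\lambda}\Big).$$
*The lists in $\nu_0$ are uniformly random.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $\bar w>0$ and $0<\Delta\le\min\{W/(2C),\lambda/(32CN^3)\}$. Suppose that a blind policy has regret $o(T^\epsilon)$, for all $\epsilon>0$, in every environment with mean acceptability $\bar w$ and positive gap. Then in some such environment with gap $\Delta$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}}{\log T}\ge\frac{NU(1-\bar w)}{512\,\Delta}.$$

*Proof.* Apply Lemma 1 with $\bar w_0=\bar w_1=\bar w$. Its left side is $o(T^\epsilon)$ for all $\epsilon>0$. Take logarithms and divide by $\log T$. ∎

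## IV. Algorithm Design

We state the algorithms for subproblems, as Section V needs this generality. A *subproblem* is a pair $(F,A)$ of disjoint sets of *fixed* and *active* contents with $|F|\le C\le|F|+|A|$. Its caches are the $C$-sets $y$ with $F\subseteq y\subseteq F\cup A$. It is *trivial* if it has only one cache. Its *spread* is $\max_{i\in A}\theta_i-\min_{i\in A}\theta_i$. *Relative regret* is regret against its best cache. We write
$$K=|A|,\qquad m=C-|F|,\qquad m'=\min\{m,K-m\}.$$
The *full problem* has $F=\emptyset$ and all contents active.

The first algorithm trusts the individual counts.

> **Algorithm 1: UCB on Raw Counts**
>
> 1. For $i\in A$, let $n_i$ be the number of slots in which this algorithm has cached $i$. Let $M_i$ be the total count of $i$ in those slots.
> 2. Set $\mathrm{UCB}_i=(M_i+\sqrt{2LM_i}+2L)/n_i$, or $\infty$ if $n_i=0$.
> 3. Cache $F$ and the $m$ active contents with the largest indices. Repeat.

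The second uses only the total number of hits. It takes a parameter $v\in[\lambda,U]$ and calls the following subroutine on nontrivial subproblems.

> **Subroutine: Phase$(r)$**
>
> 1. To obtain one sample, draw independent uniform $m$-subsets $S,S'$ of $A$. Cache $F\cup S$ and then $F\cup S'$, and let $H,H'$ be the total hits. For $i\in A$, set
> $$X_i=\frac{(\mathbf 1_{i\in S}-\mathbf 1_{i\in S'})(H-H')}{q},\qquad q=\frac{2m(K-m)}{K(K-1)} .$$
> 2. Collect $\lceil8L\rceil$ blocks of $\lceil1024K(1+2v/(m'r^2))\rceil$ samples each. Let $\hat\theta_i$ be the median of the block means of $X_i$. Let $z$ be the $m$th largest $\hat\theta_i$.
> 3. *Accept* each $i$ with $\hat\theta_i>z+3r/16$ by moving it from $A$ to $F$. *Reject* each $i$ with $\hat\theta_i<z-3r/16$ by removing it from $A$.

> **Algorithm 2: Elimination from Total Hits**
>
> Starting from the full problem, run Phase$(r)$ for $r=v,v/2,v/4,\dots$. If the subproblem becomes trivial, keep its only cache.

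**Lemma 2.** *Phase$(r)$ lasts $O(KL(1+v/r^2))$ slots. If the spread is at most $r$, its relative regret is $O(KL(\lambda+v/r))$. In that case, with probability at least $1-(UT)^{-4}$, it succeeds in the following sense.*

1. *Each accepted content is more popular, by more than $r/16$, than at least $K-m+1$ contents of $A$.*
2. *Each rejected content is less popular, by more than $r/16$, than at least $m$ contents of $A$.*
3. *The new spread is at most $r/2$.*

*In particular, a successful phase preserves the set of best caches.*

**Theorem 3.** *The following hold in every environment.*

*(a) On any nontrivial subproblem, Algorithm 1 has relative regret $\tilde O(\sqrt{C\lambda T}+WT+NU)$ over at most $T$ slots. This remains true if other slots are interleaved adaptively with its own.*

*(b) Algorithm 2 has regret $\tilde O(\sqrt{CNvT}+Nv)$. If the gap is $\Delta>0$, its regret is also $O\big(NvL\,(1/\Delta+\log(2v/\Delta))\big)$.*

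Lemma 2 and Theorem 3 are proved in Appendices E and F. Choosing the algorithm with the smaller bound, with $v=\lambda$, matches Theorem 1.

**Corollary 1.** *If $R\le C/2$ and $T\ge N^2U^2/(C\lambda)$, then*
$$\inf_{\pi\ \mathrm{blind}}\mathrm{Reg}(\pi,\bar w)=\tilde\Theta\Big(\min\big\{\lambda T,\ \sqrt{C\lambda T}+WT,\ \sqrt{CN\lambda T}\big\}\Big).$$

**Remark 3.** Apart from the trivial cap $\lambda T$, there are three regimes. The rate is $\sqrt{C\lambda T}$ until $T\approx C\lambda/W^2$, then $WT$ until $T\approx CN\lambda/W^2$, and then $\sqrt{CN\lambda T}$. By Theorem 1, the last regime is eventually reached for every $R<C$ and every $\bar w>0$. There, discarding the individual counts loses only logarithmic factors.

**Remark 4.** For small gaps, Theorems 2 and 3(b) show that the best worst-case coefficient of $(N/\Delta)\log T$ is of order $U(1-\bar w)$. The corresponding factor stated in [1] is $U^2(1-\bar w)^{1/\eta}$, under the condition $(1-\bar w)^{1/\eta}\ge1/4$. A different blind policy thus improves that factor by order $U/(1-\bar w)$, and no blind policy improves it further.

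## V. Unknown Recommendation Acceptabilities

Corollary 1 uses $\bar w$ to choose between the two algorithms. Without this knowledge, a policy must pay to check whether the counts are misleading.

**Theorem 4.** *Let $B\ge CN^4$. If a blind policy has $\mathrm{Reg}(\pi,0)\le B$, then*
$$\sup_{\bar w\le1/2}\mathrm{Reg}(\pi,\bar w)\ge2^{-14}\,\frac{NUT}{B}.$$

*Proof.* Apply Lemma 1 with $\bar w_0=0$, $\Delta=NU/(512B)$ and $\bar w_1=2C\Delta/U\le1/2$. Then $\lambda=U$ and $\beta_1=2\Delta$, and the hypotheses hold. One of the regrets is at least $T\Delta/(8e)\ge2^{-14}NUT/B$. ∎

To match this bound, we run Algorithm 1 and occasionally audit its cache using total hits. A cache may be poor because of one large mistake or many small ones. If it has $j$ mistakes of size $D$, a random $1/j$ fraction of the contents is likely to contain one. Searching this fraction has relative regret of about $NU/(jD)$, which depends only on the total loss $jD$. Detecting the loss is therefore up to $C$ times cheaper than finding every mistake.

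Fix a budget $G\ge\sqrt{CNUT}$. Let $\ell$ be the least positive integer with $2^{-\ell}\le G/(CT)$. Let $\mathcal P$ be the set of pairs $(j,D)$ with $j\in\{1,2,4,\dots\}$, $j\le C$ and $D\in\{2^{-1},\dots,2^{-\ell}\}$. Note that $\sum_{\mathcal P}jD/G\le2C/G\le1$.

> **Algorithm 3: UCB with Random Audits** (all phases use $v=U$)
>
> 1. Starting from the full problem, run Phase$(r)$ for $r=2^{\lceil\log_2U\rceil},\dots,4,2$ (no phase if $U=1$). If the subproblem becomes trivial, keep its cache forever. Otherwise call the result $(F,A)$.
> 2. Repeat the following round until an alarm is raised.
>    - Play one slot of Algorithm 1 on $(F,A)$, and let $y$ be its cache.
>    - Select at most one pair from $\mathcal P$, choosing $(j,D)$ with probability $jD/G$.
>    - If a pair is selected, put each content of $A$ into $A'$ independently with probability $1/j$. On the temporary subproblem $(y\setminus A',A')$, run Phase$(r)$ for $r=1,1/2,\dots,2D$, stopping if it is trivial. Raise an alarm as soon as $y$ is no longer one of its caches.
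> 3. After an alarm, run Algorithm 2 afresh for the remaining slots.

**Theorem 5.** *If $T\ge NU$, then in every environment Algorithm 3 has regret*
$$\tilde O\Big(NU+\frac{NUT}G+\min\big\{\sqrt{CUT}+WT,\ G\big\}\Big).$$

*Proof.* See Appendix G. ∎

Let $R\le C/2$ and $T\ge UN^9$. By Theorems 1, 4 and 5, regret $B$ at $\bar w=0$ and regret $G$ for all $\bar w\le1/2$ are jointly achievable, up to logarithmic factors, exactly when
$$B\ge\sqrt{CUT},\qquad G\ge\sqrt{CNUT},\qquad BG\ge NUT .$$
We can also compare with the known-acceptability rate at every $\bar w\le1/2$ at once. By Corollary 1, that rate is
$$\Psi(\bar w)=\min\{\sqrt{CUT}+\bar wUT,\ \sqrt{CNUT}\}.$$

**Corollary 2.** *If $R\le C/2$ and $T\ge UN^9$, then*
$$\inf_{\pi\ \mathrm{blind}}\ \sup_{\bar w\le1/2}\frac{\mathrm{Reg}(\pi,\bar w)}{\Psi(\bar w)}=\tilde\Theta(\kappa),\qquad\kappa=\max\Big\{1,\Big(\frac N{C^2}\Big)^{1/4}\Big\}.$$

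*Proof.* For the upper bound, take $G=\kappa\sqrt{CNUT}$ in Theorem 5. Then $NUT/G\le\kappa\sqrt{CUT}$ and $NU\le\sqrt{CUT}$, and the minimum is at most $\kappa\Psi(\bar w)$.

Conversely, suppose that a policy has ratio $\rho$. Theorem 1 at $\bar w=0$ gives $\rho\ge2^{-11}$. Theorem 4 therefore applies with $B=2^{11}\rho\sqrt{CUT}\ge CN^4$. It gives $\rho\sqrt{CNUT}\ge2^{-14}NUT/B$, that is, $\rho^2\ge2^{-25}\sqrt N/C$. ∎

## VI. Conclusion and Future Work

We determined, up to logarithmic factors, the regret of caching under arbitrary unobserved recommendation lists, with both known and unknown acceptabilities. The lower bounds concern blind policies. They do not cover policies that read or control the lists, such as Algorithm 3 of [1].

Two ranges remain open. When $R$ is close to $C$, our bounds in the linear regime differ by the factor $1-R/C$. For horizons shorter than those of Corollary 2, adaptation may be cheaper. We have not optimised the constants or evaluated the algorithms numerically.

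## References

[1] Pavamana K J and C. K. Singh. Recommendation aided caching using combinatorial multi-armed bandits. arXiv:2405.00080, 2024.

[2] G. Paschos, A. Destounis, L. Vigneri and G. Iosifidis. Learning to cache with no regrets. arXiv:1904.09849, 2019.

[3] A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai and J.-F. Chamberland. Learning to cache and caching to learn: Regret analysis of caching algorithms. arXiv:2004.00472, 2020.

[4] N. Mhaisen, G. Iosifidis and D. Leith. Online caching with no regret: Optimistic learning via recommendations. arXiv:2204.09345, 2022.

[5] D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. arXiv:2203.12577, 2022.

[6] L. Erez and T. Koren. From contextual combinatorial semi-bandits to bandit list classification: Improved sample complexity with sparse rewards. arXiv:2502.09257, 2025.

[7] T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

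[8] H. Xu and J. Li. Simple combinatorial algorithms for combinatorial bandits: Corruptions and approximations. arXiv:2106.06712, 2021.

[9] I. Rejwan and Y. Mansour. Top-k combinatorial bandits with full-bandit feedback. arXiv:1905.12624, 2019.

[10] S. Bubeck, T. Wang and N. Viswanathan. Multiple identifications in multi-armed bandits. ICML, 2013.

[11] F. Bacchiocchi, T. Cesari and R. Colomboni. An efficient minimax-optimal algorithm for adversarial m-set bandits. arXiv:2608.12231, 2026.

[12] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[13] B. Bilodeau, L. Wang and D. M. Roy. Adaptively exploiting d-separators with causal bandits. NeurIPS, 2022.

[14] Z. Liu, I. Attias and D. M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950, 2024.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

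[16] M. Simchowitz, K. Jamieson and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

## Appendix

### A. Proof of Proposition 1

Take identical users. Give contents $1,\dots,C$ popularity $a+\Delta$ and the others popularity $a=(\lambda-C\Delta)/N$. Let each list be a uniform $R$-subset of $y(t)\setminus\{1\}$. Put $\xi=(W/C-\Delta)/3>0$. When cached, content 1 has mean count $a+\Delta$. Every other cached content has conditional mean count at least $a+W/C=a+\Delta+3\xi$.

The index in [1] is the average raw count plus a bonus $\sqrt{(c_1\log t+c_2)/n_i}$. Here $c_1>0$, and $n_i$ is one more than the number of slots that cached $i$.

Almost surely, the index of every $i\ne1$ eventually exceeds $a+\Delta+2\xi$. If $i$ is cached infinitely often, this follows from the strong law for bounded martingale differences. Otherwise its bonus tends to infinity.

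If content 1 is cached infinitely often, its average is eventually below $a+\Delta+\xi$. From then on it is cached only when its bonus exceeds $\xi$, which forces $n_1=O(\log t)$. So in either case $n_1/T\to0$ almost surely. Each slot without content 1 loses at least $\Delta$, and bounded convergence finishes the proof. ∎

### B. Tools for the Lower Bounds

We use identical users, so any nonnegative $\theta$ with sum $\lambda$ can be realised. Given a cache $y$, call $(b_i)_{i\in y}$ *feasible boosts* if
$$0\le b_i\le W/R,\qquad\sum_{i\in y}b_i=W.$$
For $W>0$, the vector $(Rb_i/W)$ lies in $[0,1]^y$ and sums to $R$. It is therefore the vector of inclusion probabilities of a random $R$-subset of $y$. The recommender draws all lists independently from this law. For $W=0$ the lists are irrelevant.

The counts and the number of misses are then multinomial with $U$ trials. Their means are $\mu_i=\theta_i+b_i$ for $i\in y$, and $\mu_0=\lambda-\theta(y)$ for the misses. Since KL divergence is at most $\chi^2$ divergence for each trial, two such laws satisfy
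$$\mathrm{KL}(\mu\,\|\,\mu')\le\sum_{i\in y\cup\{0\}}\frac{(\mu_i-\mu_i')^2}{\mu_i'}.\tag{1}$$

We use three standard facts [15, Chapters 14 and 15].

- *Chain rule.* The divergence between the laws of a policy's history, possibly stopped, is the expected sum of the divergences of the observed slots.
- *Pinsker's inequality.* Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- *The Bretagnolle–Huber inequality.* For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

### C. Proof of Theorem 1

We prove that $\mathrm{Reg}(\pi,\bar w)\ge CT\Delta/8$ for each of the values
$$\Delta_1=\min\Big\{\frac\lambda{8C},\frac1{128}\sqrt{\frac\lambda{CT}}\Big\},\qquad
\Delta_2=\min\Big\{\frac\lambda{8C},\frac{W(C-R)}{2C^2},\frac1{128}\sqrt{\frac{N\lambda}{CT}}\Big\}.$$
The theorem follows by taking the larger bound and using $\max\{x,x'\}\ge(x+x')/2$. We may assume $\Delta>0$.

*Popularities.* In this proof, let $h=\lceil C/2\rceil$ and $m=\lfloor C/2\rfloor\ge C/3$. Fix $h$ *heavy* contents, each of popularity $\lambda/(2h)$. The other $N-h\ge3C$ contents are *light*. For a uniformly random $m$-set $\Gamma$ of light contents, give light content $i$ popularity $a+\Delta\mathbf 1_{i\in\Gamma}$, where
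$$a=\frac{\lambda/2-m\Delta}{N-h},\qquad\text{so that}\qquad \frac{3\lambda}{8(N-h)}\le a\le\frac\lambda{6C}.$$

A heavy popularity exceeds $a$ by at least $\lambda/(4h)\ge\Delta$. The best cache consists of the heavy contents and $\Gamma$, and $\mathrm{loss}(y)\ge\Delta|\Gamma\setminus y|$. Call $y$ *poor* if it holds fewer than $h/2$ heavy contents. A poor cache loses at least $\lambda/8$. Every cache omits at least two thirds of the light contents, so $\mu_0\ge\lambda/4$.

*Recommenders.* We choose the recommender so that replacing $k\in\Gamma$ by a light $k'\notin\Gamma$ gives a one-slot divergence of at most
$$\iota(y)\,|y\cap\{k,k'\}|,\tag{2}$$
where the function $\iota$ does not depend on $\Gamma$.

For $\Delta=\Delta_1$, take $b_i=W/C$. Since $\Delta^2/a+4\Delta^2/\lambda\le4N\Delta^2/\lambda$, inequality (1) gives (2) with $\iota(y)=4N\Delta^2/\lambda$.

For $\Delta=\Delta_2$, let $g=|y\cap\Gamma|$. Let $J=y$ if $y$ is poor, and otherwise let $J$ be the set of cached heavy contents. Take
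$$b_i=\frac WC-\Delta\mathbf 1_{i\in\Gamma}+\frac{g\Delta}{|J|}\mathbf 1_{i\in J}.$$
These boosts sum to $W$. They are feasible because $\Delta\le W/C$, $g/|J|\le2$ and $2\Delta\le W/R-W/C$.

The means now depend on $\Gamma$ only through $g$. Replacing $k$ by $k'$ changes $g$ by at most one, and only if $y$ meets $\{k,k'\}$. Such a change moves $\mu_0$ by $\Delta$ and each $\mu_i$, $i\in J$, by $\Delta/|J|$. Moreover, $|J|\min_{i\in J}\mu_i$ is at least $\lambda/4$ if $y$ is not poor, and at least $W\ge C\Delta$ if it is. So (1) gives (2) with
$$\iota(y)=\frac{8\Delta^2}\lambda+\frac\Delta C\,\mathbf 1_{y\text{ is poor}}.$$

*Total information.* Suppose that the regret averaged over $\Gamma$ is below $CT\Delta/8$. The expected number of poor slots is then at most $CT\Delta/\lambda$. Define
$$I_i(t)=\sum_{s\le t}\iota(y(s))\mathbf 1_{i\in y(s)}.$$
Averaged over $\Gamma$, the expectation of $\sum_iI_i(T)$ is at most $4CNT\Delta_1^2/\lambda$ in the first case and $9CT\Delta_2^2/\lambda$ in the second. With $K=N-C+1\ge3N/4$, both cases give
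$$\mathbb E\sum_iI_i(T)\le9N/2^{14}\le K/1024.\tag{3}$$

*Swapping two contents.* The following truncated comparison is in the spirit of [16]. Draw a uniform $(m-1)$-set $\Gamma_0$ of light contents. Draw $k,k'$ independently and uniformly from the other $K$ light contents. Let $P_k$ be the law of the history when $\Gamma=\Gamma_0\cup\{k\}$. Let $f_i$ be the fraction of slots that cache $i$, and let $E_i=\{I_i(T)>1/64\}$.

Given $\Gamma_0$ and $k$, the content $k'$ is independent of a history drawn from $P_k$. Hence the average of $\mathbb E_k f_{k'}$ over the draws is at most $C/K\le1/3$. By (3) and Markov's inequality, the average of $P_k(E_{k'})$ is at most $1/16$. Both statements also hold with $k$ and $k'$ exchanged.

Fix the draws. Stop the history when a chosen cache first takes $I_k$ or $I_{k'}$ above $1/64$, before that slot's counts are seen. By (2), the stopped histories under $P_k$ and $P_{k'}$ have divergence at most $1/32$. Their total variation distance is therefore at most $1/8$.

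Define a function $\phi\in[0,1]$ of the stopped history as follows. It equals $f_k$ if there is no stop, $1$ if $I_k>1/64$ at the stop, and $0$ otherwise. Then $f_k\le\phi+\mathbf 1_{E_{k'}}$ and $\phi\le f_k+\mathbf 1_{E_k}$. Consequently,
$$\mathbb E_kf_k\le\mathbb E_{k'}f_k+P_{k'}(E_k)+P_k(E_{k'})+\tfrac18 .$$
The right side averages to at most $7/12$. Since $k$ is a uniform element of $\Gamma$, the average regret is at least $\frac5{12}mT\Delta\ge\frac5{36}CT\Delta>CT\Delta/8$. This is a contradiction. ∎

### D. Proof of Lemma 1

*The environment $\nu_0$.* Let $n=\lfloor(N-C)/2\rfloor\ge N/4$ and $n'=N-C-n$. All boosts equal $\beta_0$, and the popularities are as follows.

| Type | Number | Popularity |
|---|---|---|
| heavy | $C-1$ | $\lambda/(2(C-1))$ |
| leader | $1$ | $a+\Delta$ |
| candidate | $n$ | $a$ |
| sink | $n'$ | $a/2$ |

Here $a(n+1+n'/2)=\lambda/2-\Delta$. Since $9C/4\le n+1+n'/2\le N$, we have $\lambda/(4N)\le a\le2\lambda/(9C)$. Thus heavy popularities are at least $2a$, and $\Delta\le a/1024$.

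Call a cache *regular* if it holds all heavy contents and either the leader or a candidate. Let $y_k$ be the regular cache containing candidate $k$. In $\nu_0$, the cache $y_k$ loses $\Delta$, and every irregular cache loses at least $a/2$.

*The environments $\nu_k$.* Put $d=\beta_1-\beta_0$ and $\gamma=((N-C)d-2\Delta)/n'$, so that $|\gamma|\le4\Delta$. For each candidate $k$, set
$$\theta^k_i=\theta_i-d+2\Delta\mathbf 1_{i=k}+\gamma\mathbf 1_{i\text{ is a sink}}.$$
These values sum to $\lambda-Cd=U(1-\bar w_1)$, and each is at least $a/3$. The best cache is $y_k$, and the gap is $\Delta$.

If $k\notin y$, all boosts equal $\beta_1$. Otherwise $b_k=\beta_1-2\Delta$, and the other boosts equal $\beta_1+2\Delta/(C-1)$. They are feasible because $2\Delta\le\beta_1$ and $R\le C-1$.

*Divergences.* For $i\in y$, the mean counts in the two environments differ by
$$\mu_i^k-\mu_i^0=\gamma\mathbf 1_{i\text{ is a sink}}+\frac{2\Delta}{C-1}\mathbf 1_{k\in y,\ i\ne k}.$$
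The mean number of misses in $\nu_k$ is at least $(N-C)a/3\ge\max\{\lambda/16,Ca\}$. We apply (1) in three cases.

- On a regular cache other than $y_k$, the divergence is zero.
- On $y_k$, it is at most $8\Delta^2/\lambda+64\Delta^2/\lambda=72\Delta^2/\lambda$.
- On an irregular cache, each cached mean differs by at most $6\Delta$ and the miss mean by at most $6C\Delta$. The divergence is at most $108C\Delta^2/a+36C\Delta^2/a=144C\Delta^2/a$.

Under $\nu_0$, some $y_k$ is used at most $4\,\mathrm{Reg}_0/(N\Delta)$ times in expectation. Irregular caches are used at most $2\,\mathrm{Reg}_0/a$ times in expectation. For this $k$, the divergence between the histories is at most
$$\Big(\frac{288\Delta}{N\lambda}+\frac{288C\Delta^2}{a^2}\Big)\mathrm{Reg}_0\le\frac{432\,\Delta}{N\lambda}\mathrm{Reg}_0,$$
where we used $a\ge\lambda/(4N)$ and $\Delta\le\lambda/(32CN^3)$.

Let $E$ be the event that $y_k$ is used in more than $T/2$ slots. Then $\mathrm{Reg}_0\ge\frac{T\Delta}2P_0(E)$ and $\mathrm{Reg}_k\ge\frac{T\Delta}2P_k(E^c)$. The Bretagnolle–Huber inequality completes the proof. ∎

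### E. Proof of Lemma 2

The phase lasts $O(KL(1+v/(m'r^2)))$ slots. If the spread is at most $r$, each slot has relative loss at most $\min\{\lambda,m'r\}$. This gives the first two claims.

The total number of hits is $U$ minus the number of organic requests outside the cache. Given the cache, its law does not depend on the recommender or the past, and its variance is at most $\lambda$. The samples are therefore i.i.d.

Let $\bar\theta$ be the mean popularity in $A$. We have $\mathrm{Var}(\mathbf 1_{i\in S})=m(K-m)/K^2$, and the covariance of two distinct indicators is $-1/(K-1)$ times this. Hence
$$\mathbb EX_i=\frac2q\,\mathrm{Cov}(\mathbf 1_{i\in S},\theta(S))=\theta_i-\bar\theta.$$

To bound the second moment, match $S\setminus S'$ with $S'\setminus S$ uniformly at random. There are at most $m'$ pairs. Given $S\cap S'$ and the unordered pairs, the orientations of the pairs are independent and uniform. So the conditional mean of $(\theta(S)-\theta(S'))^2$ is at most $m'r^2$. The unordered pairs determine the event $i\in S\triangle S'$, whose probability is at most $q$. Since $q\ge m'/K$,
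$$\mathbb EX_i^2\le\frac{2\lambda+m'r^2}q\le K\Big(\frac{2v}{m'}+r^2\Big).$$

By Chebyshev's inequality, a block mean is more than $r/16$ from $\theta_i-\bar\theta$ with probability at most $1/4$. By Hoeffding's inequality, the median is that far with probability at most $e^{-L}$. So all estimates are within $r/16$ of $\theta_i-\bar\theta$, except with probability $Ne^{-L}\le(UT)^{-4}$.

At least $K-m+1$ estimates are at most $z$, and at least $m$ are at least $z$. This gives properties 1 and 2. The surviving estimates lie in an interval of length $6r/16$, which gives property 3. By properties 1 and 2, accepted contents belong to every best cache and rejected contents to none. ∎

### F. Proof of Theorem 3

*(a)* Split $M_i=O_i+V_i$ into organic and induced requests. The organic counts of $i$, over the successive slots in which the algorithm caches it, are i.i.d. sums of independent Bernoulli variables with total mean $\theta_i$. By the Chernoff and Bernstein inequalities,
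$$-\sqrt{2Ln_i\theta_i}\le O_i-n_i\theta_i\le\sqrt{2Ln_i\theta_i}+L$$
for all $i$ and all $n_i\le T$, except with probability $2NTe^{-L}\le(UT)^{-4}$. The exceptional event contributes at most $1$ to the regret.

The left inequality implies $n_i\theta_i\le O_i+\sqrt{2LO_i}+2L$. As $M_i\ge O_i$, we get $\mathrm{UCB}_i\ge\theta_i$. The right inequality and $\sqrt{2LV_i}\le V_i+L/2$ give
$$\mathrm{UCB}_i-\theta_i\le\frac{2V_i}{n_i}+O\Big(\sqrt{\frac{L\theta_i}{n_i}}+\frac L{n_i}\Big).$$

At most $N$ slots have an infinite index, and together they cost at most $N\lambda$. In every other slot, the relative loss is at most the sum of $\mathrm{UCB}_i-\theta_i$ over the cached active contents. Summing over slots, with $n_i$ and $V_i$ now denoting final values, bounds the total by
$$O\Big(L\sum_iV_i+\sum_i\sqrt{L\theta_in_i}+NL^2\Big).$$
Finally, $\mathbb E\sum_iV_i\le WT$, and $\sum_i\sqrt{\theta_in_i}\le\sqrt{\lambda CT}$ by the Cauchy–Schwarz inequality.

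*(b)* The initial spread is at most $v$. At most $T$ phases start, so failures contribute at most $\lambda$. Suppose that all phases succeed. Then relative regret equals regret, and a trivial subproblem has no loss.

For any $r_0\le v$, the phases with $r\ge r_0$ cost
$$O\big(NvL\,(1/r_0+\log(2v/r_0))\big)$$
by Lemma 2. Each later slot loses at most $Cr_0$. Taking $r_0=\sqrt{Nv/(CT)}$ gives the first bound. If this value exceeds $v$, the regret is at most $vT\le Cr_0T$, which gives the same bound.

If the gap is $\Delta>0$, a nontrivial subproblem containing the best cache has spread at least $\Delta$. No phase with $r<\Delta$ is then run, and $r_0=\Delta$ gives the second bound. ∎

### G. Proof of Theorem 5

By Lemma 2, Step 1 costs $\tilde O(NU)$, including the effect of its possible failure. Condition on its success. We may assume that $(F,A)$ is nontrivial. It has spread at most $1$ and contains a best cache.

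For the analysis, let the last audit finish even if it passes the horizon. This can only increase the regret. There are at most $T$ rounds, and $|\mathcal P|=O(L^2)$. Given $A'$, an audit contains a failed phase with probability at most $\ell(UT)^{-4}\le\varepsilon:=(UT)^{-3}$.

*What an audit detects.* Call $(e,k)$ a *sampled swap* if $e\in A'\cap y$ and $k\in A'\setminus y$. Its *gain* is $\theta_k-\theta_e$. If all phases of the audit succeed, then:

- (i) an alarm implies a sampled swap of gain above $D/8$;
- (ii) a sampled swap of gain above $D$ implies an alarm.

For (i), consider the phase that raises the alarm. At its start, exactly $m$ of its $K$ active contents lie in $y$. If it rejects $e\in y$, one of the $m$ contents in property 2 of Lemma 2 lies outside $y$. If it accepts $k\notin y$, one of the $K-m+1$ contents in property 1 lies in $y$. Either way there is a sampled swap of gain above $r/16\ge D/8$.

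For (ii), suppose that there is no alarm. The final subproblem then contains both $y$ and a best cache $y^*$ of $(y\setminus A',A')$. If it is trivial, then $y=y^*$ and no sampled swap has positive gain. Otherwise its active set $A''$ has spread at most $D$ and has members both inside and outside $y^*$. Each $e\in A'\cap y$ lies in $A''$ or in $y^*$, so $\theta_e\ge\min_{A''}\theta$. Each $k\in A'\setminus y$ lies in $A''$ or outside $y^*$, so $\theta_k\le\max_{A''}\theta$. Thus no gain exceeds $D$.

*The alarm probability.* Let $\alpha$ be the probability of an alarm in a round, given the past and $y$. We claim that
$$\frac{\mathrm{loss}(y)-2G/T}{6G}\le\alpha\le\frac{16|\mathcal P|\,\mathrm{loss}(y)}G+\varepsilon.\tag{4}$$

For the upper bound, let $z^*$ be the $(C-|F|)$th largest popularity in $A$. Put $x_i=(\theta_i-z^*)_+$ for $i\in A\setminus y$, and $x_i=(z^*-\theta_i)_+$ for $i\in A\cap y$. Then $\sum_ix_i=\mathrm{loss}(y)$, and the gain of $(e,k)$ is at most $x_e+x_k$. By (i), an alarm without a failure requires $A'$ to contain some $i$ with $x_i>D/16$. This has probability at most $16\,\mathrm{loss}(y)/(jD)$. Multiplying by $jD/G$ and summing over $\mathcal P$ gives the upper bound.

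For the lower bound, list $A\cap y$ as $e_1,e_2,\dots$ in increasing popularity, and $A\setminus y$ as $k_1,k_2,\dots$ in decreasing popularity. Let $d_j=(\theta_{k_j}-\theta_{e_j})_+$, with $d_j=0$ once either list ends. The $d_j$ are nonincreasing and at most $1$, and
$$\mathrm{loss}(y)=\sum_jd_j\le\sum_{j\in\{1,2,4,\dots\},\ j\le C}j\,d_j .$$
Terms with $d_j\le2^{-\ell}$ contribute at most $2C\,2^{-\ell}\le2G/T$ to the last sum.

For each remaining $j$, there is a pair $(j,D)\in\mathcal P$ with $D<d_j\le2D$. It is selected with probability at least $jd_j/(2G)$. The set $A'$ then meets both $\{e_1,\dots,e_j\}$ and $\{k_1,\dots,k_j\}$ with probability at least $(1-1/e)^2$. By (ii), this pair raises an alarm with conditional probability at least $(1-1/e)^2(1-\varepsilon)\ge1/3$. Summing over $j$ proves (4).

*The UCB slots.* Let $Q$ be the expected sum of $\mathrm{loss}(y)$ over the rounds. There is at most one alarm, so summing the lower bound in (4) gives $1\ge(Q-2G)/(6G)$. Hence $Q\le8G$. Together with Theorem 3(a),
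$$Q=\tilde O\big(NU+\min\{\sqrt{CUT}+WT,\ G\}\big).\tag{5}$$

*The audits.* By Lemma 2, an audit lasts $O(|A'|UL/D^2)$ slots, and $\mathbb E|A'|\le N/j$. The expected number of audit slots in a round, given $y$ and the past, is therefore
$$O\Big(\sum_{\mathcal P}\frac{jD}G\cdot\frac{NUL}{jD^2}\Big)=O\Big(\frac{L^2NU2^\ell}G\Big)=O(L^2).$$
The last step uses $2^\ell\le\max\{2,2CT/G\}$, $G\ge NU$ and $G^2\ge CNUT$.

The best cache of the audit's initial subproblem is at least as good as $y$. Each audit slot thus loses at most $\mathrm{loss}(y)$ plus its loss relative to that subproblem. The first parts total $O(L^2Q)$ in expectation. In an audit without a failure, the second parts total $O(|A'|UL/D)$ by Lemma 2. Over all rounds they contribute
$$O\Big(T\sum_{\mathcal P}\frac{jD}G\cdot\frac{NUL}{jD}\Big)=\tilde O\Big(\frac{NUT}G\Big).$$
Audits with a failure contribute $O(T\varepsilon UL^2)=\tilde O(1)$.

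*After an alarm.* By (4), an alarm occurs with probability at most $\tilde O(Q/G)+T\varepsilon$. By Theorem 3(b), the conditional regret afterwards is $\tilde O(G)$, and it is also at most $UT$. Step 3 therefore contributes $\tilde O(Q)+1$.

Adding these contributions and using (5) proves the theorem. ∎
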